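# The linear response of a leaky integrate-and-fire neuron with colored noise at all frequencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We derive an exact formula for the transfer function of a leaky integrate-and-fire neuron driven by Ornstein–Uhlenbeck noise. It separates the events that a weak signal shifts in time from those that it creates out of trajectories grazing the threshold. We prove two consequences. For every mean input, noise amplitude and correlation time $\tau_s>0$, the response approaches its high-frequency plateau as $\omega^{-3/4}$. When $\tau_s\to0$ with the other parameters fixed, the response equals the white-noise response times an explicit, parameter-free function of $\omega\tau_s$, with a relative error that vanishes uniformly over all frequencies. This includes the band $\omega\tau_s\sim1$, which the known low- and high-frequency expansions do not reach.

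---

The stability of asynchronous activity in a large network of noisy spiking units is governed by the transfer function of one unit, that is, by the response of its event rate to a weak periodic signal. For the leaky integrate-and-fire (LIF) neuron with white noise this function is known in closed form [1]. Synapses give the noise a correlation time $\tau_s$, and then only parts of it are known. For short $\tau_s$, boundary-layer methods give the plateau at infinite frequency [2,3] and the response at frequencies well below $1/\tau_s$ [3,4]. Level-crossing methods give approximations at low rates [5]. Van Vreeswijk and Farkhooi [6] reduced the *stationary* rate at arbitrary $\tau_s$ to an integral equation, and pointed to the dynamic response and network stability as the next questions.

This letter addresses the dynamic response. We first obtain an exact formula, valid at every correlation time, and deduce the high-frequency law from it. We then solve the fast noise limit at all frequencies at once. The lemmas are proved in the Supplemental Material at the end.

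We use the model of Ref. [6],
$$dx=\alpha_m(\mu-x+\Sigma y)\,dt,\qquad dy=-\alpha_s y\,dt+\sqrt{\alpha_s}\,dW,\tag{1}$$
with $\alpha_m=1/\tau_m$, $\alpha_s=1/\tau_s$, $\Sigma=\sigma\sqrt{1+\alpha_s/\alpha_m}$, $\mu\in\mathbb R$ and $\sigma>0$. When $x$ reaches $1$ an event occurs, $x$ is set to $0$, and $y$ is unchanged. We write $N_t$ for the event count, $\mathbb E$ for the stationary expectation, $R$ for the stationary rate, and $\langle\cdot\rangle$ for the average over events.

Replacing $\mu$ by $\mu+he^{st}$ changes the rate by $h\chi(s)e^{st}$ to first order in $h$. The signal is equivalent to a drift $h(s+\alpha_s)e^{st}/(\Sigma\sqrt{\alpha_s})$ in $W$. Girsanov's formula and stationarity therefore give
$$\chi(s)=\frac{s+\alpha_s}{\Sigma\sqrt{\alpha_s}}\sum_{n\ge0}\mathbb E\left[\int_0^1e^{st}dW_t\int_n^{n+1}e^{-st}dN_t\right],\tag{2}$$
which we take as the definition of $\chi$. The series converges locally uniformly for $\operatorname{Re}s\ge0$ (Supplement A), and $s=i\omega$ is a periodic signal.

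For white noise the rate is Siegert's $R_w$, and the response is [1]
$$\chi_w(s)=\frac{R_w}{1+s\tau_m}\,\frac{\phi'(1)-\phi'(0)}{\phi(1)-\phi(0)},\qquad \phi(x)=e^{z^2/2}D_{-s\tau_m}(-\sqrt2z),\quad z=\frac{x-\mu}\sigma,$$
where $D$ is the parabolic cylinder function. As $|s|\to\infty$ with $\operatorname{Re}s\ge0$,
$$\chi_w(s)\sim\frac{R_w}{\sigma}\sqrt{\frac{2}{s\tau_m}}.\tag{3}$$

**Theorem 1.** *For all $\mu\in\mathbb R$ and $\sigma,\tau_m,\tau_s>0$ there are constants $\chi_\infty>0$ and $B>0$ such that*
$$\chi(s)=\chi_\infty+Bs^{-3/4}+O(|s|^{-7/8})\qquad(|s|\to\infty,\ \operatorname{Re}s\ge0).$$

For the second result, put $q_n=\sqrt{n+p}$ and define
$$\Pi_p(q)=\lim_{M\to\infty}\frac{e^{-2q\sqrt M}}{\sqrt{M!}\;M^{(p-q^2)/2}}\prod_{j=0}^M(q+q_j),\qquad S(p)=\frac p2\sum_{n\ge0}\frac{q_n^{\,n-2}e^{-q_n^2/2}}{n!}\,\Pi_p(q_n),$$
$$\Phi(p)=\frac{S(p)}{\sqrt p}+b_0\sqrt p,\qquad b_0=|\zeta(\tfrac12)|-S(1).\tag{4}$$
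Here $\zeta$ is the Riemann zeta function, and $\Phi(0)=1$ by continuity.

**Theorem 2.** *Fix $\mu\in\mathbb R$ and $\sigma,\tau_m>0$. Then*
$$\lim_{\tau_s\to0}\ \sup_{\operatorname{Re}s\ge0}\left|\frac{\chi(s)}{\chi_w(s)\,\Phi(s\tau_s)}-1\right|=0 .$$

To obtain *the exact formula*, we pass to position and velocity. Set
$$\gamma=\alpha_m+\alpha_s,\quad\alpha=\frac{\alpha_m}\gamma,\quad\beta=\frac{\alpha_s}\gamma,\quad\varepsilon=\sqrt{\alpha\beta},\quad\Delta=\frac{\sqrt2}{\sigma\varepsilon},\quad p=\frac s\gamma .$$
Measure time in units of $1/\gamma$, let $\xi=\Delta(x-1)$, and let $v$ be its velocity. Between events the generator is
$$L=v\partial_\xi-(v+\varepsilon^2\xi+g)\partial_v+\partial_v^2,\qquad g=\varepsilon^2\Delta(1-\mu).$$
Events occur on $\Gamma_+=\{\xi=0,\ v>0\}$ and send $(0,v)$ to $\varrho(v)=(-\Delta,v+\alpha\Delta)$. As $\tau_s\to0$ we have $\varepsilon\to0$, $\alpha\sim\varepsilon^2$ and $g,\alpha\Delta=O(\varepsilon)$.

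We compare $L$ with two simpler generators. The first, $L^0$, is the case $\varepsilon=g=0$. The second is random acceleration, $L^{\rm ra}=v\partial_\xi+\partial_v^2$. For each process, $T$ is the first time at $\xi=0$, and $P_pf=E[e^{-pT}f(v_T)]$ as a function of the starting point.

Solutions are singular at the grazing point $o=(0,0)$. Let $r=(\xi^2+v^6)^{1/6}$. We write $f\in\mathcal O^\nu$ if $f$ is smooth on $\{\xi\le0\}\setminus\{o\}$, satisfies $\partial_\xi^i\partial_v^jf=O(r^{\nu-3i-j})$ near $o$, and has each derivative $O((1+|\xi|)^Ce^{C|v|})$ at infinity. Define
$$H(\xi,v)=E\big[(\xi+v^3\mathcal A)_-^{1/6}\big],$$
where $t_-=\max(-t,0)$ and $1/(9\mathcal A)$ has the gamma law of shape $1/3$. This is the classical positive solution of $L^{\rm ra}H=0$ that vanishes, to infinite order, on $\Gamma_+$ [7]. It is homogeneous of degree $1/2$ in $r$, with $H(\xi,0)=|\xi|^{1/6}$ and $H_\xi<0$ for $\xi<0$.

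**Lemma 1.** *Take any of the three generators. Suppose that, near $o$, $f$ is bounded, vanishes continuously on $\Gamma_+$, and satisfies $(L-p)f\in\mathcal O^{-1/2}$. Then $f=cH+\mathcal O^{3/4}$ near $o$. The constant $c$ and the remainder are bounded linearly in terms of the assumed bounds, locally uniformly in $p,\varepsilon,g$.*

Applying the lemma to $P_pf-f$, for smooth boundary data $f(v)$, gives
$$P_pf=f(0)-(\kappa_pf)H+\mathcal O^{3/4},\qquad \kappa_pf=\lim_{\xi\uparrow0}\frac{f(0)-P_pf(\xi,0)}{|\xi|^{1/6}} .\tag{5}$$
We write $c(p)=\kappa_p1$ for $L$, and $c^0(p)$ for the same quantity for $L^0$. The limit in (5) is locally uniform in $p$, so both are holomorphic for $\operatorname{Re}p>0$.

**Lemma 2.** *In (a) and (b), the generator is $L$ or $L^0$, and $p\ge1$.*

*(a) A solution of $(L-p)f=0$ that lies in $\mathcal O^{-9/4}$ and vanishes on $\Gamma_+$ is zero.*

*(b) There is a solution $\psi_p=-H_\xi+\mathcal O^{-3/2}$ that vanishes on $\Gamma_+$. It is positive for $\xi<0$, bounded on $r\ge1$, and tends to $0$ as $\xi\to-\infty$.*

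*(c) For the stationary neuron and every $f\in\mathcal O^{-9/4}$,*
$$\mathbb E[Lf]=(R/\gamma)\,\big\langle f(0,v)-f(\varrho(v))\big\rangle .$$
*Moreover $\mathbb E\,r^{-17/4}$ and $\langle v^{-9/4}\rangle$ are finite.*

For $\operatorname{Re}s>0$, let $u=E\int_0^\infty e^{-pt}dN_t$ as a function of the starting point. Then $u=P_p\varphi$ with $\varphi(v)=1+u(\varrho(v))$. Since $\varrho(v)$ is an interior point, $\varphi$ is smooth and (5) applies.

In the original variables, $\int_0^te^{-st'}dN_{t'}+e^{-st}u(x_t,y_t)$ is a square-integrable martingale with differential $e^{-st}\sqrt{\alpha_s}\,\partial_yu\,dW$. Hence (2) becomes
$$\chi=\frac{s+\alpha_s}{\Sigma}\,\mathbb E[\partial_yu]=\alpha_m\Delta\,(p+\beta)\,\mathbb E[u_v].$$
Let $A=\partial_\xi-\alpha\partial_v$, the voltage derivative at fixed $y$. Differentiating $Lu=pu$ gives
$$Lu_v=(p+\beta)u_v-Au,\qquad L(Au)=(p+\alpha)Au .$$
The function $u_v\in\mathcal O^{-1/2}$ has the same value at $(0,v)$ and at $\varrho(v)$. Lemma 2(c) therefore gives $\chi=\alpha_m\Delta\,\mathbb E[Au]$.

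Next write $L=vA-\beta\tilde y\,\partial_v+\partial_v^2$, where $\tilde y=v+\alpha\xi+g/\beta$ is a multiple of $y$ and is unchanged by the reset. Subtracting the equations $Lu=pu$ at $(0,v)$ and at $\varrho(v)$ gives
$$v\,Au(0,v)-(v+\alpha\Delta)\,Au(\varrho(v))=p .$$
By (5), $Au-(\kappa_p\varphi)\psi_1$ lies in $\mathcal O^{-9/4}$. Applying Lemma 2(c) to this function yields
$$\boxed{\ \chi(s)=\frac{R\Delta}{1+s\tau_m}\,Y(p),\qquad Y(p)=\left\langle\frac{p+\alpha\Delta\,Au(\varrho(v))}{v}\right\rangle+\Lambda\,\kappa_p\varphi\ }\tag{6}$$
where $\Lambda=(\gamma/R)\,\mathbb E\psi_1+\langle\psi_1\circ\varrho\rangle$ is positive, finite and independent of $s$.

The first term of $Y$ describes events that the signal advances by a time proportional to $1/v$. The second describes events created at the grazing point.

One value of $Y$ is known directly. At $s=\alpha_s$, the stochastic integrals in (2), shifted in time and summed, reproduce $y/\sqrt{\alpha_s}$ at the event. Increments of $W$ after the event have mean zero. Thus $\chi(\alpha_s)=2R\langle y\rangle/\Sigma$, which reads
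$$Y(\beta)=\beta\langle v\rangle+g .\tag{7}$$

*The high-frequency regime* requires control of the terms in (6) that involve the reset. Constants below do not depend on $s$. Those in Lemmas 3, 4 and 5(b) also stay bounded as $\tau_s\to0$.

**Lemma 3.** *For $\operatorname{Re}s>0$, $|s|\tau_m\ge1$ and $v\ge0$,*
$$|u(\varrho(0))|\le\frac C{|s|\tau_m},\qquad|\nabla u(\varrho(v))|\le C\varepsilon(1+v)^C .$$

**Lemma 4.** *If $\varepsilon^2\le1/6$ and $|g|\le1/4$, in particular for $L^0$, then*
$$E\,e^{2\theta v_T}\le2e^{\theta(\xi+2v)}+e^{C\theta^2}\qquad(\theta\ge1).$$
*As $\tau_s\to0$, $\langle e^{2v}\rangle$ stays bounded and $\langle v\rangle\to|\zeta(1/2)|$.*

**Lemma 5.** *Let $\operatorname{Re}p>0$.*

*(a) There is a universal $c_*>0$ such that $c(p)$ and $c^0(p)$ both equal $c_*p^{1/4}+O(|p|^{1/8})$ for $|p|\ge1$.*

*(b) For small $\tau_s$, $|c(p)-c^0(p)|\le C(\varepsilon+\varepsilon^{1/2}|p|^{1/4})$.*

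By Lemma 3, $|P_p(\varphi-\varphi(0))|\le C\varepsilon\,P_0[v(1+v)^C]$. The last function is locally bounded. For fixed parameters this holds because $T$ has an exponential tail, and Lemma 4 makes the bound uniform for small $\tau_s$. By Lemma 1 the function is $O(|\xi|^{1/6})$ at $(\xi,0)$. Hence $\kappa_p\varphi=\varphi(0)c(p)+O(\varepsilon)$.

With $b=\langle1/v\rangle$, Eq. (6) now gives, for $|s|\tau_m\ge1$,
$$Y(p)=bp+\Lambda\Big[\big(1+O(|s\tau_m|^{-1})\big)c(p)+O(\varepsilon)\Big]+O\big(\varepsilon^2(1+b)\big).\tag{8}$$
Lemma 5(a) then proves Theorem 1, with
$$\chi_\infty=R\alpha\Delta\,b,\qquad B=R\alpha\Delta\,\Lambda c_*\gamma^{3/4}.$$
The estimate extends to $\operatorname{Re}s=0$ by continuity. ∎

*The universal function* comes from computing $c^0$. The Euler–Maclaurin formula gives
$$\Pi_p(q)\sim(2\pi)^{-1/4}q^{\,q^2-p+1/2}e^{-q^2/2}\qquad(q\to\infty,\ |\arg q|\le\pi/4),\tag{9}$$
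locally uniformly in $\operatorname{Re}p\ge0$. The terms of $S$ are therefore $O(n^{-5/4})$, and $S$ is continuous on the closed half-plane and holomorphic inside it. Since $\Pi_p(q)=(q+\sqrt p)\Pi_{p+1}(q)$ and $\Pi_1(0)=1$, we have $S(p)\sim\sqrt p$ as $p\to0$. We now show that
$$c^0(p)=k\,S(p)\quad\text{for a constant }k>0.\tag{10}$$

By analyticity it suffices to take real $p\ge1$. Write $L^0=v\partial_\xi+L_v$. The operator $L_v=\partial_v^2-v\partial_v$ is symmetric with respect to the standard normal density $m(v)$. For smooth $f$ whose derivatives grow at most exponentially, put
$$J_f(\xi)=\int v\,\psi_p(\xi,v)f(-v)\,m\,dv .$$
We claim that
$$J_f(0^-)=K\,\kappa_pf,\tag{11}$$
with $K>0$ independent of $p$ and $f$.

The integral $\int v\,\psi_p(\xi,v)\,P_pf(\xi,-v)\,m\,dv$ has zero $\xi$-derivative and vanishes at $-\infty$, so we may subtract it from $J_f$. By (5), the resulting integrand near $o$ is
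$$-m(0)\,(\kappa_pf)\,vH_\xi(\xi,v)H(\xi,-v)+O(r^{-3/4}).$$
For each $v\ne0$, both the integrand and this main term tend to zero as $\xi\uparrow0$, because one factor vanishes on $\Gamma_+$. By homogeneity, the integral of the main term does not depend on $\xi$. Dominated convergence gives (11). Taking $f=1$, we have $J_1'=p\int\psi_p\,m\,dv>0$ and $c^0(p)\ge0$. Hence $K>0$ and $c^0(p)>0$.

For complex $q$, let $F_q(v)=e^{v^2/4}D_{q^2-p}(v+2q)$, which solves $L_vF_q=(p+qv)F_q$. Set $\mathcal N(q)=\kappa_pF_q$. The contour integral for $D$ bounds $F_q$ and its derivatives by $\exp[C(1+|q|)^3(1+|v|)]$ for $v\ge-2$. By Lemmas 1 and 4, $\mathcal N$ is entire of finite order.

Let $U=P_pF_{-q}$. The equation for $U$ shows that $U_\xi-qU$ vanishes on $\Gamma_+$. By (5) and Lemma 2(a),
$$U_\xi-qU=\mathcal N(-q)\,\psi_p .$$
Choose $f$ equal to $F_q$ on $[-1,\infty)$ and to $0$ on $(-\infty,-2]$. Integration by parts gives
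$$\mathcal N(-q)J_f(\xi)=\int U(\xi,v)\,(p-L_v-qv)[f(-v)]\,m\,dv .$$
The integrand is supported in $1\le v\le2$, where $U(0,v)=F_{-q}(v)$. As $\xi\uparrow0$, the integral therefore tends to $m(0)$ times the Wronskian of $F_{-q}(v)$ and $F_q(-v)$ at $0$. That Wronskian is $\sqrt{2\pi}/\Gamma(p-q^2)$. By (11) and Euler's product,
$$K\,\mathcal N(q)\,\mathcal N(-q)=\frac1{\Gamma(p-q^2)}=\Pi_p(q)\,\Pi_p(-q).\tag{12}$$

At $q=q_n$, the function $F_{-q_n}$ is an exponential times a Hermite polynomial. Then $U=e^{q_n\xi}F_{-q_n}(v)$ is smooth at $o$, so $\mathcal N(-q_n)=0$. By (12), these zeros are simple and there are no others. Hadamard's theorem shows that $\mathcal N/\Pi_p$ is the exponential of a polynomial.

For $q>0$ and $v\ge0$, the Feynman–Kac formula gives $F_q(v)/F_q(0)=E\exp[-\int(p+qv_t)\,dt]$, with the integral stopped when the velocity reaches $0$. Thus $0\le1-F_q(v)/F_q(0)\le C(1+q)v$, and (5) implies
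$$c^0(p)\le\mathcal N(q)/F_q(0)\le C(1+q).$$
The turning-point asymptotics of Hermite polynomials [9] give $F_{q_n}(0)=D_n(2q_n)\asymp n^{-1/12}\sqrt{n!}$. With (9), this shows that $\log(\mathcal N/\Pi_p)=O(\log n)$ at $q=q_n$. The polynomial, which may be taken real, is therefore constant. By (12), $\mathcal N=k\,\Pi_p$ with $k=K^{-1/2}$.

It remains to expand the constant function in these modes. The operator $(p-L_v)^{-1}v$ is compact, injective and self-adjoint for the inner product $\int(f_1'f_2'+pf_1f_2)\,m\,dv$. Its eigenfunctions are the $F_{q_n}(\pm v)$, which therefore form an orthogonal basis. Their squared norm is $2q_n^2\,n!$, and $\int F_{q_n}m\,dv=q_n^ne^{-q_n^2/2}$. Hence
$$1=\sum_{n\ge0}a_n\big[F_{q_n}(v)+F_{q_n}(-v)\big],\qquad a_n=\frac{p\,q_n^{\,n-2}e^{-q_n^2/2}}{2\,n!}.$$
For $q=\pm q_n$ we have $J_{F_q}'=qJ_{F_q}$, so $J_{F_q}=K\mathcal N(q)e^{q\xi}$. Since $F_{q_n}(-v)=(-1)^nF_{-q_n}(v)$ and $\mathcal N(-q_n)=0$, it follows that
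$$J_1(\xi)=K\sum_{n\ge0}a_n\,\mathcal N(q_n)\,e^{q_n\xi}.$$
All terms are positive. Letting $\xi\uparrow0$ and using (11) proves (10). Together with Lemma 5(a), it also gives
$$|c^0(p)|\le C|p|^{1/2}\qquad(\operatorname{Re}p>0).\tag{13}$$

*The fast noise regime* now follows by fixing the two constants $b$ and $\Lambda$. For $|s|\tau_m\ge\Omega\ge1$ we have $\varepsilon^2\le|p|/\Omega$. Equations (8) and (10) and Lemma 5(b) then give
$$Y(p)=bp+\Lambda\big[kS(p)+O(\Omega^{-1/4}|p|^{1/2})\big]+O\big(\varepsilon^2(1+b)\big).\tag{14}$$

First take $p=\beta$, so that $s\tau_m\to\infty$. By (7) and Lemma 4, the positive constants $b$ and $\Lambda$ stay bounded, and $b+\Lambda kS(1)\to|\zeta(1/2)|$.

Next fix a real $s\tau_m=\Omega$. Then (14) gives $Y/\sqrt p=\Lambda k+O(\Omega^{-1/4})+o(1)$. Supplement A shows that $R\to R_w$, and that $\chi\to\chi_w$ uniformly on bounded subsets of $\operatorname{Re}s\ge0$. By (6),
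$$\frac{Y}{\sqrt p}\to\frac{(1+\Omega)\,\sigma\,\chi_w(s)}{R_w\sqrt{2\Omega}},$$
and by (3) the right side tends to $1$ as $\Omega\to\infty$. Therefore $\Lambda k\to1$ and $b\to b_0$. Since $b\langle v\rangle\ge1$, we also have $b_0>0$.

We next check that the denominator in Theorem 2 does not vanish. By (5) and (10), $S$ is a limit of multiples of $E[1-e^{-pT}]$, so it is a Bernstein function. It grows like $p^{1/4}$, so its Lévy measure has infinite mass near $0$. Hence $\operatorname{Re}S(p)>0$ for all $p\ne0$ in the closed half-plane. With $\Phi(0)=1$ and $\Phi\sim b_0\sqrt p$ at infinity, this gives
$$|\Phi(p)|\asymp1+|p|^{1/2}.$$
As for $\chi_w$, the function $\phi'/s$ is a nonzero multiple of $\phi$ with $s$ replaced by $s+\alpha_m$. Its value at $x$ is its value at $1$ times $Ee^{-(s+\alpha_m)T}$ for the white-noise passage from $x$. Its values at $0$ and $1$ therefore differ. Since $[\phi(1)-\phi(0)]/s$ is entire in $s$, $\chi_w$ has no zero in $\operatorname{Re}s\ge0$.

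For $|s|\tau_m\ge\Omega$, Eq. (14) now gives
$$Y=\sqrt p\,\Phi(p)\,\big[1+O(\Omega^{-1/4})+o(1)\big].$$
In (6) we have $\Delta\sqrt p=\sqrt{2s\tau_m/\beta}\,/\sigma$, which we compare with (3). Also $p=\beta s\tau_s$, so $\Phi(p)/\Phi(s\tau_s)\to1$ uniformly. The relative error in this range is therefore arbitrarily small once $\Omega$ is large and $\tau_s$ is small. For $|s|\tau_m\le\Omega$ we have $\chi\to\chi_w$ and $\Phi(s\tau_s)\to1$ uniformly. This proves Theorem 2. ∎

These results connect the earlier ones. For $\omega\tau_s\to0$, Theorem 2 reduces to the white-noise response, whose first correction in $\sqrt{\tau_s/\tau_m}$ is given in Refs. [3,4]. For $\omega\tau_s\to\infty$ it gives the plateau $\sqrt2\,b_0(R_w/\sigma)\sqrt{\tau_s/\tau_m}$. Numerical summation, which the proofs do not use, gives $S(1)\approx0.5242$ and $\sqrt2\,b_0\approx1.324$. This agrees with the constant $1.3238$ of Refs. [2,3]. Between the two limits lies the exact value $\Phi(1)=|\zeta(1/2)|$.

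The existence of the plateau is due to Ref. [2]. Theorem 1 shows that the gain approaches it from above and that the phase lag decays as $\omega^{-3/4}$. In particular, the response has no expansion in integer powers of $1/\omega$.

Several ingredients have earlier sources. Differentiation with respect to the voltage is the device that solves the white-noise problem [1]. The modes $F_q$, the product $\Pi_p$ and the Milne length $|\zeta(1/2)|$ belong to the half-range theory of Marshall and Watson and of Hagan, Doering and Levermore [8]. The square-root behavior at the grazing point is classical [7], and Ref. [10] treats the regularity there in greater generality. To our knowledge, the decomposition (6), the exponent $3/4$ and the all-frequency formula are new. The closed form is proved only in the limit $\tau_s/\tau_m\to0$, and without a rate of convergence. At finite ratios (6) is exact, but we have not evaluated its ingredients in closed form.

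The band $\omega\tau_s\sim1$ is where fast inhibitory rhythms occur [11]. With synaptic delay $d\tau_s$ and inhibitory gain $j\sigma R_w^{-1}\sqrt{\tau_m/(2\tau_s)}$, the usual mean-field eigenvalue condition is that the gain times $\chi(s)e^{-sd\tau_s}/(1+s\tau_s)$ equals $-1$. For fixed $j$ and $d$, Theorem 2 shows that this condition converges to
$$1+j\,\frac{\Phi(p)\,e^{-pd}}{\sqrt p\,(1+p)}=0,\qquad p=s\tau_s .$$
By Hurwitz's theorem, each root with $\operatorname{Re}p>0$ gives an unstable mode for all sufficiently short $\tau_s$. The neuron's parameters enter this equation only through the scaled gain $j$.

## Supplemental Material

### A. Mixing and the white-noise limit

In this part we use the original variables with $\tau_m=1$. Constants are uniform for $\alpha_s$ bounded below.

Let $\hat x$ solve (1) without reset, from the same initial state. The difference $\hat x-x$ decays at rate $1$, jumps by $1$ at each event, and equals $\hat x$ just after it. Hence
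$$0\le\hat x_t-x_t\le\sup_{t'\le t}e^{-(t-t')}|\hat x_{t'}|,\qquad N_t\le(1+t)\sup_{t'\le t}|\hat x_{t'}| .$$
The increments of $\hat x$ have variance at most $C|t-t'|$. So $x_t$ and $N_t$ have Gaussian tails, and $\mathcal W=1+|x|+|y|/\sqrt{\alpha_s}$ satisfies $E\mathcal W_t\le C+Ce^{-ct}\mathcal W_0$.Start in a sublevel set of $\mathcal W$. With probability bounded below, $\hat x_1\le-1$ and $|y_1|+\sup_{[0,1]}|\hat x|\le C$. The state at time $1$ then lies in a fixed compact subset of $\{x\le-1\}$. From there, the Gaussian transition density over one time unit is bounded below on $[-2,-1]\times[0,1]$. The corresponding bridges of $\hat x$ stay below $1$ with probability bounded below. Indeed, this probability is positive, and their laws depend continuously on the endpoints and on $\alpha_s$, up to and including $\alpha_s=\infty$.

Harris's theorem [12] turns this drift condition and minorization into a unique stationary law and exponential convergence in the $\mathcal W$-weighted variation norm. Consequently, for $\operatorname{Re}s\ge0$,
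$$\Big|(E_{x,y}-\mathbb E)\int_n^{n+1}e^{-st}dN_t\Big|\le C\,\mathcal W\,e^{-cn}.$$
Conditioning at time $1$ shows that the terms of (2) are $O(e^{-cn})$ for bounded $s$. Summing over $n$ gives $|u-R/s|\le C\mathcal W$. In the scaled variables,
$$|u|\le C(1+\varepsilon|\xi|+\varepsilon|v|)\qquad(\operatorname{Re}s>0,\ |s|\tau_m\ge1).\tag{A1}$$

As $\alpha_s\to\infty$, $\hat x$ converges in probability, uniformly on bounded intervals, to the solution of $d\hat x=(\mu-\hat x)\,dt+\sigma\,dW$. The limit almost surely crosses each successive threshold as soon as it touches it. The event times therefore converge. The Gaussian tails give convergence of expectations, and uniform mixing transfers this to the stationary state. Thus $R\to R_w$. Each term of (2) converges and the prefactor tends to $1/\sigma$, so $\chi\to\chi_w$ uniformly on bounded subsets of $\operatorname{Re}s\ge0$.

### B. The grazing point

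We use standard local regularity. Near interior points it is given by Hörmander's estimates [13]. Near points with $v\ne0$, including boundary points, the equation is parabolic with $\xi$ as time. Rescaling $(\xi,v)\mapsto(\delta^3\xi,\delta v)$ gives the following rule. If $f=O(r^\nu)$ vanishes continuously on $\Gamma_+$ and $(L-p)f\in\mathcal O^{\nu-2}$, then $f\in\mathcal O^\nu$ near $o$. At infinity the coefficients are polynomial, so derivatives cost only polynomial factors.

With $Q=v^2/4+(\varepsilon^2\xi+g)v/2+\varepsilon^2\xi^2/4+g\xi/2$, direct calculation gives
$$e^{-Q}(L-p)e^{Q}=L^{\rm ra}-\Big[p-\tfrac12+\tfrac14(1-2\varepsilon^2)v^2+\tfrac14(\varepsilon^2\xi+g)^2\Big].\tag{B1}$$
Since $\varepsilon^2\le1/4$, the bracket is positive for $p\ge1$.

*Proof of Lemma 1.* By (B1) and a cutoff, we may assume that $f$ is bounded and $L^{\rm ra}f=-h$, with $|h|\le C|v|^{-1/2}1_{r\le1}$. Random acceleration exits through $\Gamma_+$ almost surely [7]. Thus $f=E\int_0^Th\,dt$. The estimates below, applied to $|h|$, show that this integral converges absolutely.

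Between zeros of the velocity, $\xi$ is monotone. Sampled at the inverse local time of those zeros, it is a symmetric stable process of index $1/3$ [14]. The Green function of this process on the negative half-line is, up to a constant [15],
$$\int_0^{|\xi|\wedge|\xi'|}(|\xi|-t)^{-5/6}(|\xi'|-t)^{-5/6}\,dt .$$

Let $\bar h(t')$ be the excursion-measure mean of the integral of $h$ over one excursion started at $\xi=-t'$ and stopped at $T$. The occupation measure of Brownian excursions is Lebesgue measure, so $\bar h$ is bounded. For $t'>2$, the excursion must have area at least $t'-1$ to meet the support of $h$. Such excursions have measure $O(t'^{-1/3})$, and the expected remaining integral is bounded. Hence $|\bar h(t')|\le C(1+t')^{-1/3}$.

The compensation formula now gives
$$f(\xi,0)=C_0\int_0^{|\xi|}(|\xi|-t)^{-5/6}I(t)\,dt,\qquad I(t)=\int_t^\infty(t'-t)^{-5/6}\,\bar h(t')\,dt' .$$
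The function $I$ is bounded and $|I(t)-I(0)|\le Ct^{1/6}$. Hence $|I(t)-I(0)|\le Ct^{1/12}$ for all $t$, and
$$f(\xi,0)=c\,|\xi|^{1/6}+O(|\xi|^{1/4})\qquad\text{for all }\xi<0 .$$

From $(\xi,v)$, the displacement up to the first zero of the velocity has the law of $v^3\mathcal A$. The expected integral of $|h|$ up to that time is at most $C\int_0^1(|v|\wedge w)w^{-1/2}dw\le2C|v|$. Setting $f(\xi,0)=0$ for $\xi\ge0$, we obtain near $o$
$$f(\xi,v)=Ef(\xi+v^3\mathcal A,0)+O(|v|)=cH+O(r^{3/4}),$$
because $E\mathcal A^{1/4}<\infty$. The regularity rule bounds the derivatives of the remainder. ∎

*Proof of Lemma 2.* Let $T_\delta$ be the entrance time of $\{r\le\delta\}$. By (B1), the function $-e^QH_\xi(\xi-\delta^3,v)$ is a positive supersolution for $L-p$. It is at least $c\,\delta^{-5/2}$ on $\{r\le\delta\}$ and at most $Cr^{-5/2}$ on $\{r\le1\}$. Optional stopping gives
$$E\big[e^{-pT_\delta};\,T_\delta\le T\big]\le C\Big(\frac{\delta}{r\wedge1}\Big)^{5/2}.\tag{B2}$$
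In particular $o$ is never hit.

Let $G_pf=E\int_0^Te^{-pt}f\,dt$. The free transition density is $O((t\wedge1)^{-2})$, and $\{r\le\delta\}$ has area $O(\delta^4)$. So $G_p1_{r\le\delta}\le C\delta^2$. Combining this with (B2) and summing over dyadic $\delta$ gives
$$G_p[r^{\nu-2}]+P_p[v^\nu]\le C(r\wedge1)^\nu\qquad(-5/2<\nu<0).\tag{B3}$$
For $f\in\mathcal O^{-9/4}$, apply Itô's formula up to $T\wedge T_\delta$. By (B2) the term at $T_\delta$ is $O(\delta^{1/4})$. Hence
$$f=P_pf+G_p(p-L)f .\tag{B4}$$
This proves (a).

For (b), let $f_0$ be $-H_\xi$ times a cutoff equal to $1$ near $o$. Then $(L-p)f_0\in\mathcal O^{-7/2}$. Put $\psi_p=f_0+G_p(L-p)f_0$. The expansion follows from (B3) and the regularity rule, and the behavior at infinity from the compact support of $f_0$. Since $\psi_p\ge-Cr^{-3/2}$ near $o$, stopping at $T\wedge T_\delta$ gives $\psi_p\ge-O(\delta)$ at each point. Thus $\psi_p\ge0$. It is positive on an open set, which the process reaches before $T$ with positive probability. It is therefore positive for all $\xi<0$.

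For (c), cut the stationary trajectory at its events and at the points of an independent Poisson process of rate $1$. The pieces start with intensity
$$\lambda(f)=\mathbb Ef+(R/\gamma)\langle f\circ\varrho\rangle .$$
Counting their occupation times and their endpoints gives, for $f\ge0$,
$$\mathbb Ef=\lambda(G_1f),\qquad(R/\gamma)\langle f(0,v)\rangle=\lambda(P_1f).$$
Near $o$ we have $2r\ge|\tilde y-g/\beta|$, and $\tilde y$ is Gaussian. So $\lambda(r^{-1/2})<\infty$. By (B3), $\mathbb E\,r^{-5/2}<\infty$, and hence $\lambda(r^{-9/4})<\infty$. A second use of (B3) gives the two moments stated in (c). Integrability at infinity follows from Part A. Integrating (B4) with $p=1$ against $\lambda$ proves the identity. ∎

### C. The solution at the reset

*Proof of Lemma 3.* The function $e^{pt}u$ solves the Kolmogorov equation $\partial_tf=Lf$, and $|e^{pt}|\le1$ for $t\le0$. Apply the interior estimates on backward cylinders whose size is a negative power of $1+|v|+\varepsilon^2|\xi|$. With (A1), they bound $pu$ and every derivative of $u$ polynomially, uniformly in $p$, at a fixed distance from the threshold. This proves the lemma for fixed parameters. It also covers $v\ge\Delta/20$ for small $\varepsilon$, since there $1\le C\varepsilon v$.

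For the remaining range, use the coordinates $w=\xi+v/\beta$ and $\tilde y$, in which
$$L=(\beta^{-1}\partial_w+\partial_{\tilde y})^2-(\alpha w+g/\beta)\partial_w-\beta\tilde y\,\partial_{\tilde y}.$$
For small $\varepsilon$, the box $|w+\Delta|,|\tilde y|\le\Delta/4$ lies in $\xi\le-\Delta/3$. On it $u$ is bounded, and each derivative is bounded by a power of $1/\varepsilon$.

The derivative $\partial_w^i\partial_{\tilde y}^ju$ is annihilated by $L-p-i\alpha-j\beta$. In the box, the drift of $w$ is $O(\varepsilon)$ and that of $\tilde y$ points inward. From the box of half the size, the exit time $\tau$ therefore satisfies $Ee^{-\beta\tau}\le Ce^{-c/\varepsilon}$. By optional stopping, all derivatives with $j\ge1$ are exponentially small there.

At fixed $\tilde y$, in the variable $\eta=\varepsilon w$, we are left with
$$u_{\eta\eta}-\beta(\eta+g/\varepsilon)\,u_\eta-\beta s\tau_m\,u=O(e^{-c/\varepsilon})$$
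on an interval of fixed length. Remove the first-order term by a Gaussian factor. The Green function of the leading part is $e^{-l|\eta|}/(2l)$, with $l=\sqrt{\beta s\tau_m}$ and $\operatorname{Re}l\ge|l|/\sqrt2$. It gives $|u_\eta|+|s\tau_m||u|\le C$ on the middle half of the interval. This range contains $\varrho(v)$ for $0\le v\le\Delta/20$, and $u_w=\varepsilon u_\eta$. ∎

### D. The velocity at threshold

*Proof of Lemma 4.* Put $F=-(\varepsilon^2\xi+g)\ge-1/4$, $f_1=e^{\theta(\xi+2v)}$ and $f_2=e^{\theta(\xi+v)/2}$. Then
$$Lf_1=\theta(4\theta+2F-v)f_1\le e^{7\theta^2}f_2,\qquad Lf_2=\Big(\frac{\theta^2}4+\frac{\theta F}2\Big)f_2\ge\frac{f_2}8 .$$
The first inequality follows by maximizing over $v$ and using $3F+\xi/2\le3/4$. Thus $f_1-8e^{7\theta^2}f_2$ is a supersolution. It is bounded below, because $f_2\le f_1^{1/4}$. Optional stopping and Young's inequality give the exponential bound.

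Starting from $\varrho(v)$ and averaging over events gives
$$\langle e^{2v}\rangle\le2e^{-(1-2\alpha)\Delta}\langle e^{2v}\rangle+C .$$
The left side is finite by Part A, so it stays bounded as $\tau_s\to0$.

We use the solution of the Milne problem [8]: for $L^0$,
$$E_{\xi,v}\,v_T\to|\zeta(1/2)|\qquad(\xi\to-\infty),$$
locally uniformly in $v$. Equivalently, the solution $E\,v_T-\xi-v$ has extrapolation length $|\zeta(1/2)|$.

Fix $\ell>0$, and stop the neuron when it first reaches $\xi=-\ell$ after a reset. Translate the exponential bound to this level. For small $\tau_s$, it bounds an exponential moment of the velocity there, independently of $\ell$. From $(-\ell,v)$, Girsanov's formula shows that the law of $v_T$ converges to its law under $L^0$, locally uniformly in $v$. The exponential bounds give uniform integrability. Letting $\tau_s\to0$ and then $\ell\to\infty$ proves $\langle v\rangle\to|\zeta(1/2)|$. ∎

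### E. Comparison of the grazing coefficients

*Proof of Lemma 5.* Let $\mathbf P$ and $\mathbf P'$ be the laws of two of our processes, started at $(\xi,0)$ and stopped at a time $\tau\le T$. Their Hellinger distance $d$ is controlled by the relative entropy:
$$d^2=\int\big(\sqrt{d\mathbf P}-\sqrt{d\mathbf P'}\big)^2\le\frac14E'\int_0^\tau(\text{difference of the drifts})^2\,dt .$$
For $|f|\le2$, the Cauchy–Schwarz inequality gives $|Ef-E'f|\le2d^2+2d\,(E'|f|^2)^{1/2}$.

Take $f=1-e^{-p\tau}$, so that $|f|^2\le6(1-e^{-|p|T})$. Replacing $\tau$ by $T$ costs at most $2\mathbf P(\tau<T)+2\mathbf P'(\tau<T)\le6\mathbf P'(\tau<T)+4d^2$. Dividing by $|\xi|^{1/6}$ and letting $\xi\uparrow0$, we find that the grazing coefficients $c$ and $\tilde c$ of $\mathbf P$ and $\mathbf P'$ satisfy
$$|c(p)-\tilde c(p)|\le C\Big(\eta+\sqrt{\eta\,\tilde c(|p|)}\Big),\qquad\eta=\limsup_{\xi\uparrow0}\frac{d^2+\mathbf P'(\tau<T)}{|\xi|^{1/6}} .\tag{E1}$$

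For (a), let $\mathbf P'$ be random acceleration. Scaling and analyticity give $\tilde c(p)=c_*p^{1/4}$. The known estimate $\mathbf P'(T>1)\asymp|\xi|^{1/6}$ [7] gives $c_*>0$. Let $\tau$ be the smaller of $T$ and the exit time from $\{r<1\}$. The difference of the drifts is bounded up to $\tau$. By Lemma 1, both $E'\tau$ and $\mathbf P'(\tau<T)$ are $O(|\xi|^{1/6})$. Thus $\eta<\infty$, and (E1) proves (a).

For (b), let $\mathbf P'$ have generator $L^0$, and take $\tau=T\wedge\varepsilon^{-2}$. Write $h=E'e^{-\varepsilon^2T}$, so that $\mathbf P'(\tau<T)\le2(1-h)$. Under $\mathbf P'$, the process $w=\xi+v$ is a Brownian motion with generator $\partial_w^2$, and $\dot\xi=w-\xi$. The latter implies $\int_0^t\xi^2\,dt'\le\xi_0^2+\int_0^tw^2\,dt'$. Since $g=O(\varepsilon)$,
$$d^2\le C\varepsilon^2E'\int_0^Te^{-\varepsilon^2t}\cosh(\varepsilon w_t/2)\,dt+C\xi^2\le C\big[\cosh(\varepsilon\xi/2)-h\big]+C\xi^2 .$$
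The second step uses $(\varepsilon^2-L^0)\cosh(\varepsilon w/2)=\frac34\varepsilon^2\cosh(\varepsilon w/2)$ and $\cosh\ge1$. Hence $\eta\le Cc^0(\varepsilon^2)$. Equation (13), whose proof used only part (a), gives $\eta\le C\varepsilon$ and $\tilde c(|p|)\le C|p|^{1/2}$. Now (E1) proves (b). ∎
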